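# Nearly tight size bounds for linear and semidefinite formulations of energy-constrained quickest path problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, up to logarithmic factors, the worst-case size of linear and semidefinite formulations of three data transmission problems. The network has $m$ arcs and $r$ distinct capacities, and the formulation is fixed before the delays are known. In the first part, we prove that for fixed $k$ every semidefinite formulation of the $k$-partite weighted clique polytope with parts of size $N$ has size $\Omega(N^k/\log^kN)$, so listing all cliques is nearly optimal. In the second part, we transfer this bound to networks. Exact formulations of the quickest path problem need size $\Omega(rm/\log^4m)$, while $O(rm)$ linear inequalities suffice. With energy constraints the same lower bound holds even when a sufficiently small constant relative error is allowed. For weighted sums of transmission time and minimum residual energy, the size lies between $\Omega(m^2\min\{r,\sqrt m\}/\log^5m)$ and $O(m^2\min\{r,\sqrt m\})$. No complexity assumption is used.

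*Keywords:* networks; quickest path; energy constraint; extended formulation; semidefinite programming

## 1. Introduction

The time taken by a message to cross a capacitated network has two parts: a delay that accumulates along the route, and a term set by the narrowest arc. Let $\mathcal G=[\mathcal N,\mathcal A]$ be a directed network with $n$ nodes, $m$ arcs, origin $s$ and destination $t$. Each arc $e$ has a delay $l(e)\ge0$ and a capacity $c(e)>0$, and the distinct capacities are $c_1<\dots<c_r$. Sending $\sigma$ data units along an $s$–$t$ path $P$ takes time

$$T_\sigma(P)=l(P)+\frac{\sigma}{c(P)},\qquad l(P)=\sum_{e\in P}l(e),\qquad c(P)=\min_{e\in P}c(e).$$

The quickest path problem (QPP) of Moore [14] and Chen and Chin [6] asks for a path that minimizes $T_\sigma$. Its classical algorithms, surveyed in [15], take $O(r(m+n\log n))$ time. Calvete, del-Pozo and Iranzo [3] gave the nodes limited batteries, which leads to the energy-constrained problem (EQPP). In [4] they added a second objective, the minimum residual energy, and solved the resulting bi-objective problem (msmm-EQPP) in $O(rm(m+n\log n))$ time.

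The algorithms of [3, 4] use one copy of the network for each capacity and, in the bi-objective case, for each energy level as well. By disjunctive programming [2], these copies form linear programs of size $O(rm)$ and $O(rm^2)$. It is natural to ask whether the copies are necessary, or whether a better model would remove them.

Saha et al. [16] gave evidence that such repetition is necessary for the related partially dynamic shortest path problem, assuming that minimum weight 4-clique needs essentially quartic time. For polynomially bounded weights that assumption has since been refuted, because the subcubic shortest path algorithm of Alman and Vassilevska Williams [1] can be run once per vertex. Unconditional bounds on formulations go back to Yannakakis [17]. Fiorini et al. [9] proved exponential bounds for linear formulations of NP-hard problems, and Fiorini and Pashkovich [10] treated flow-based formulations. Lee, Raghavendra and Steurer [12] proved the first superpolynomial bounds for semidefinite formulations of explicit polytopes. Their general lower bound has less than half the exponent of the corresponding upper bound, so it does not give sharp polynomial bounds.

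In this paper we answer the question for all linear and semidefinite formulations that are fixed before the delays are known. The lower bounds below hold for suitable acyclic networks, for all large $m$ and all $r\le m$. The upper bounds hold for every network.

| Problem | Every semidefinite formulation | Some linear formulation |
|---|---|---|
| QPP, exact | $\Omega(rm/\log^4m)$ | $O(rm)$ |
| EQPP, exact or within a factor $1+\varepsilon_0$ | $\Omega(rm/\log^4m)$ | $O(rm)$ |
| msmm-EQPP, all weighted sums, exact | $\Omega(m^2\min\{r,\sqrt m\}/\log^5m)$ | $O(m^2\min\{r,\sqrt m\})$ |

Here $\varepsilon_0>0$ is an absolute constant. We know of no earlier superlinear lower bound for these formulations, even in the linear case. The bounds concern the size of models, not the running time of arbitrary algorithms.

All three lower bounds come from one theorem: for fixed $k$, semidefinite programs cannot describe the weighted $k$-clique polytope polynomially more compactly than the list of its vertices. The proof has two steps. First, we construct a nonnegative function of $k$ variables that has only pairwise interactions and is not a sum of squares of sums of functions of $k-1$ variables. Second, we sharpen the method of [12] so that it loses nothing in the exponent.

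Section 2 gives the definitions. Section 3 proves the clique theorem. Section 4 treats the QPP and the EQPP, Section 5 treats the msmm-EQPP, and Section 6 concludes.

## 2. Preliminaries

We use the energy model of [3, 4]. Node $u$ has a battery $b_u>0$ and arc $(u,v)$ has an energy rate $\omega(u,v)\ge0$. The minimum residual energy of a path is

$$R_\sigma(P)=\min_{(u,v)\in P}\left(b_u-\omega(u,v)\frac{\sigma}{c(P)}\right).$$

A path is *feasible* if $R_\sigma(P)\ge0$, and we assume that a feasible path exists. The EQPP minimizes $T_\sigma$ over feasible paths, and the QPP is the case $\omega=0$. We write $\chi^P$ for the incidence vector of $P$.

Fix all the data except the delays. A *semidefinite formulation of size $d$* of the EQPP consists of a set $K=\{w:A(w)\succeq0\}$, where $A(w)$ is a symmetric $d\times d$ matrix depending affinely on $w$, and affine maps $x(w)\in\mathbb R^{\mathcal A}$ and $\tau(w)\in\mathbb R$, such that:

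- **(F1)** every feasible path $P$ has a point $w_P\in K$ with $x(w_P)=\chi^P$ and $\tau(w_P)=\sigma/c(P)$;
- **(F2)** for every $l\ge0$, the infimum of $l\cdot x+\tau$ over $K$ equals the optimal transmission time.

The formulation is *$(1+\varepsilon)$-approximate* if (F2) is relaxed to require only that the infimum be at least the optimum divided by $1+\varepsilon$.

A formulation of the msmm-EQPP has a third affine map $\rho$, with $\rho(w_P)=R_\sigma(P)$. For all $l\ge0$ and $\lambda\ge0$, the infimum of $l\cdot x+\tau-\lambda\rho$ over $K$ must equal the minimum of $T_\sigma-\lambda R_\sigma$ over feasible paths.

Any number of variables and equations is allowed. A linear program with $d$ inequalities is the case in which $A(w)$ is diagonal.

The *psd rank* of a nonnegative matrix $M$ is the least $d$ such that $M(\xi,a)=\operatorname{Tr}(Y_\xi X_a)$ for positive semidefinite $d\times d$ matrices $Y_\xi,X_a$. The following fact is standard [9, 11].

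**Lemma 1.** *Let $K$ be as above, of size $d$. Let $w_a$ be points of $K$, and let $\psi_\xi$ be affine functions that are nonnegative on $K$. Then the matrix $(\psi_\xi(w_a))$ has psd rank at most $d+1$.*

*Proof.* Choose a point of $K$ at which $A$ has maximum rank, and let $U$ be the range of that matrix. By averaging, $A(w)$ has range inside $U$ for all $w\in K$. Restrict $w$ to the affine space where this holds, and restrict $A(w)$ to $U$. The program is now strictly feasible. Strong duality gives $\psi_\xi(w)=\mu_\xi+\operatorname{Tr}(Y_\xi A(w))$ with $\mu_\xi\ge0$ and $Y_\xi\succeq0$. One extra diagonal entry accounts for $\mu_\xi$. □

## 3. The weighted clique problem

Fix $k\ge2$. A function on a finite product $\Sigma_1\times\dots\times\Sigma_k$ is *pairwise* if it has the form $\sum_{i<j}f_{ij}(x_i,x_j)$. Let $\mathcal V$ be the linear span of the functions that ignore at least one of the $k$ coordinates. Our first goal is a nonnegative pairwise function that is not a sum of squares of members of $\mathcal V$.

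Consider $k$-partite graphs with integer edge weights $w$, and call the parts *colors*. A *clique* consists of $k$ pairwise adjacent vertices, one of each color. Its weight $f(x)$ is the sum of its edge weights. The graph is *admissible* if all its cliques have nonnegative weight.

Start with a single clique of weight 1, and repeat the following step countably many times. For every way of attaching one new vertex to finitely many existing vertices, with integer weights and preserving admissibility, add such a vertex. Vertices added in the same step are nonadjacent, so admissibility is preserved. The union $\mathcal U$ is a countable admissible graph with the following *extension property*. Integer weights may be prescribed from a new vertex to any finite set of vertices of the other colors, provided that the cliques it forms with this set have nonnegative weight. Such a vertex can then be found in $\mathcal U$.

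For $J\subseteq\{1,\dots,k\}$, a *$J$-cube* is a product set $Q$ of cliques that has an ordered pair of vertices in each color of $J$ and a single vertex in each other color. Given a map $\Gamma$ from cliques to a Hilbert space, let $\Delta(Q)$ be the alternating sum of $\Gamma$ over the $2^{|J|}$ points of $Q$. We call $\Gamma$ a *realization* if $\|\Gamma(x)\|^2=f(x)$ for every clique $x$, and $\Delta(Q)=0$ for every $\{1,\dots,k\}$-cube $Q$.

**Lemma 2.** *The graph $\mathcal U$ has no realization.*

*Proof.* Suppose that $\Gamma$ is a realization. Call a cube *flat* if $f$ is constant on it. We show by downward induction on $|J|$ that $\Delta(Q)=0$ for every flat $J$-cube. For $J=\emptyset$ this says that $\Gamma=0$, which contradicts the existence of a clique of weight 1.

For $|J|=k$ the claim holds by definition. Let $Q$ be a flat $J$-cube of weight $\theta$, and suppose that the set $I$ of remaining colors is nonempty. If $\theta=0$, then $\Gamma$ vanishes on $Q$, so assume that $\theta>0$. Fix $i_0\in I$.

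*Step 1: a grid of flat cubes.* A *copy with offset $\alpha$* of a vertex $v$ is a new vertex of the same color, joined to all vertices of other colors considered so far. Its weights are those of $v$, except that $\alpha$ is added on all edges to one chosen color. Replacing $v$ by this copy adds $\alpha$ to the weight of a clique.

Call the vertex of $Q$ of color $i_0$ by the name $y_{i_0}^{\theta}$, and let $y_{i_0}^0$ be a copy of it with offset $-\theta$. For the other $i\in I$, let $y_i^0$ be the vertex of $Q$ of color $i$. Now add, one at a time, copies $y_i^\alpha$ of $y_i^0$ with offset $\alpha$, for all remaining $i\in I$ and $\alpha\in\mathbb N$. At every stage the weight of a clique on these vertices is the sum of its superscripts. It is therefore nonnegative, and the extension property supplies each copy.

For $\alpha\in\mathbb N^I$, the vertices $y_i^{\alpha_i}$ and the original pairs in the colors of $J$ form a flat $J$-cube $Q(\alpha)$ of weight $|\alpha|=\sum_i\alpha_i$. The cube $Q$ is one of these.

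*Step 2: $\Delta(Q(\alpha))$ depends only on $|\alpha|$.* It suffices to compare vectors $\alpha,\alpha'$ of equal sum that differ in exactly two coordinates $i,j$. Add a vertex $z$ of color $i$, joined to the vertices of other colors in $Q(\alpha)\cup Q(\alpha')$. Give it the weights of $y_i^0$, except that

$$w(z,y_j^\beta)=w(y_i^0,y_j^\beta)+\alpha_i+\alpha_j-\beta\qquad\text{for }\beta\in\{\alpha_j,\alpha'_j\}.$$

Every clique formed by $z$ with these vertices has weight $|\alpha|$, so such a vertex exists. We pass from $Q(\alpha)$ to $Q(\alpha')$ by three replacements:

$$y_i^{\alpha_i}\to z,\qquad y_j^{\alpha_j}\to y_j^{\alpha'_j},\qquad z\to y_i^{\alpha'_i}.$$

The two cubes before and after a replacement together form a flat cube of dimension $|J|+1$. By induction they have the same value of $\Delta$.

*Step 3: growth.* Write $\Delta(Q(\alpha))=p(|\alpha|)$. Consider the $\{1,\dots,k\}$-cube that uses the original pairs in the colors of $J$, the pair $(y_{i_0}^q,y_{i_0}^{q+1})$, and the pairs $(y_i^0,y_i^1)$ for the other $i\in I$. Its alternating sum vanishes, so

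$$\sum_{j=0}^{|I|}(-1)^j\binom{|I|}{j}p(q+j)=0\qquad\text{for all }q\in\mathbb N.$$

Hence $p$ is a polynomial with vector coefficients. On the other hand, $\|p(q)\|\le2^{|J|}\sqrt q$. A polynomial with this bound is zero, and so $\Delta(Q)=p(\theta)=0$. □

Expectations below are taken with respect to uniform distributions.

**Lemma 3.** *There are finite sets $\Sigma_1,\dots,\Sigma_k$, a pairwise function $f$ and a function $D$ on their product, and a number $\varepsilon\in(0,1]$, such that*

$$0\le f\le1,\qquad|D|\le1,\qquad\mathbb E[Df]\le-\varepsilon,\qquad\mathbb E[Dg^2]\ge0\ \text{ for all }g\in\mathcal V.\tag{1}$$

*Proof.* Suppose that every finite induced subgraph of $\mathcal U$ has a realization. Exhaust $\mathcal U$ by such subgraphs. The inner products $\langle\Gamma(x),\Gamma(y)\rangle$ are bounded in absolute value by $\sqrt{f(x)f(y)}$, so they converge pointwise along a subsequence. The limit is a positive semidefinite kernel. It inherits the conditions $\|\Gamma(x)\|^2=f(x)$ and $\|\Delta(Q)\|^2=0$, which are linear in the inner products. Thus it defines a realization of $\mathcal U$, contrary to Lemma 2.

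Take a finite subgraph with no realization, and let $\Sigma_i$ be its color classes. Give the missing edges weights so large that $f\ge0$ on the entire product. Every member of $\mathcal V$ has alternating sum zero on every $\{1,\dots,k\}$-cube. So if $f=\sum_jg_j^2$ with $g_j\in\mathcal V$, then $\Gamma=(g_j)_j$ would be a realization.

Therefore $f$ lies outside the cone of such sums. This cone is closed, since it is generated by the compact set $\{g^2:g\in\mathcal V,\ \mathbb E[g^2]=1\}$, which lies in a hyperplane that misses the origin. A separating functional gives $D$, and rescaling $f$ and $D$ gives (1). □

Let $N_1,\dots,N_k$ be positive integers and put $\Pi=\prod_iN_i$. A *labeling* $\xi$ assigns a value $\xi_{i,j}\in\Sigma_i$ to each pair $(i,j)$ with $0\le j<N_i$. For a tuple $a=(a_1,\dots,a_k)$ with $0\le a_i<N_i$, write $\xi_a=(\xi_{1,a_1},\dots,\xi_{k,a_k})$.

The proof of the next lemma follows the plan of [12]: replace one factor by the square of a matrix polynomial of low degree, and then restrict to a few random coordinates. The exponent is preserved because we control the other factor through its average trace.

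**Lemma 4.** *If $f$ and $D$ satisfy (1), then the matrix $M(\xi,a)=f(\xi_a)$ has psd rank $\Omega(\Pi/\log^k(2\Pi))$. The implied constant depends only on $k$ and $\varepsilon$.*

*Proof.* Let $f(\xi_a)=\operatorname{Tr}(Y_\xi X_a)$ be a factorization of order $d$. We may assume that $d\le\Pi$. After restricting to the range of $\mathbb E_aX_a$ and applying a congruence, we may also assume that $\mathbb E_aX_a$ is the identity matrix $\mathrm{Id}$. Then

$$\operatorname{Tr}Y_\xi=\mathbb E_af(\xi_a)\le1.$$

Call $a$ *light* if $\operatorname{Tr}X_a\le2d$. By Markov's inequality, at least half of the tuples are light. Define

$$F(\xi)=\mathbb E_a\left[\mathbf 1_{a\text{ light}}\,D(\xi_a)X_a\right].$$

The eigenvalues of $F(\xi)$ lie in $[-1,1]$, and $\mathbb E_\xi\operatorname{Tr}(F(\xi)Y_\xi)\le-\varepsilon/2$. Since $\operatorname{Tr}Y_\xi\le1$, the matrix $F(\xi)$ has an eigenvalue at most $-\varepsilon/4$ with probability at least $\varepsilon/4$.

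Put $B(\xi)=(\mathrm{Id}-F(\xi))^\ell$ and $Z=\mathbb E_\xi\operatorname{Tr}B^2$. Then $Z\ge(\varepsilon/4)(1+\varepsilon/4)^{2\ell}$. The eigenvalues of $F$ above $-\varepsilon/8$ contribute at most $d(1+\varepsilon/8)^{2\ell}$ to $Z$. Choose $\ell=O(\log2d)$ so that this contribution is at most $\varepsilon Z/32$. Then

$$\mathbb E_\xi\operatorname{Tr}(FB^2)\le-\frac\varepsilon8\left(1-\frac{\varepsilon}{32}\right)Z+\frac{\varepsilon}{32}Z\le-\frac{\varepsilon}{16}Z.\tag{2}$$

We now bound the same quantity from below. Let $B=\sum_SB_S$ be the entrywise orthogonal (Efron–Stein) decomposition with respect to the independent labels. Here $B_S$ depends only on the labels in $S$ and has mean zero in each of them. The matrix $B$ is a sum of terms, each involving at most $\ell$ labels from each part. Hence $B_S=0$ unless $S$ has at most $\ell$ elements in each part.

For a tuple $a$, let $H_a$ be the sum of those $B_S$ for which $S$ contains all $k$ pairs $(i,a_i)$. Orthogonality gives

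$$\mathbb E_a\mathbb E_\xi\|H_a\|_F^2\le\frac{\ell^k}{\Pi}Z.\tag{3}$$

Let $L_a=B-H_a$. When the labels outside $a$ are fixed, every entry of $X_a^{1/2}L_a$, as a function of $\xi_a$, belongs to $\mathcal V$. By (1),

$$\mathbb E_\xi\left[D(\xi_a)\|X_a^{1/2}L_a\|_F^2\right]\ge0.$$

Write $\|W\|_a^2=\mathbb E_\xi\|X_a^{1/2}W\|_F^2$. By orthogonality, $\|L_a\|_a\le\|B\|_a$. Using $|D|\le1$ and the Cauchy–Schwarz inequality, we obtain

$$\mathbb E_\xi\left[D(\xi_a)\operatorname{Tr}(X_aB^2)\right]\ge-\|H_a\|_a\,\|B+L_a\|_a\ge-2\|H_a\|_a\|B\|_a.$$

Multiply by $\mathbf 1_{a\text{ light}}$ and average over $a$. We have $\mathbb E_a\|B\|_a^2=Z$, and $\|H_a\|_a^2\le2d\,\mathbb E_\xi\|H_a\|_F^2$ for light $a$. A second application of Cauchy–Schwarz, together with (3), gives

$$\mathbb E_\xi\operatorname{Tr}(FB^2)\ge-2Z\sqrt{2d\,\ell^k/\Pi}.$$

Comparison with (2) yields $d\ge\varepsilon^2\Pi/(2048\,\ell^k)$. □

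**Theorem 5.** *Fix $k\ge2$. Consider the complete $k$-partite graph with parts of sizes $N_1,\dots,N_k$, and the convex hull of the edge incidence vectors of its $k$-cliques. If this polytope is an affine image of a set $K$ of size $d$, then $d=\Omega(\Pi/\log^k(2\Pi))$ as $\Pi\to\infty$. A linear formulation of size $\Pi$ exists.*

*Proof.* Take $f$ from Lemma 3. For a labeling $\xi$, give the edge between $(i,a_i)$ and $(j,a_j)$ the weight $f_{ij}(\xi_{i,a_i},\xi_{j,a_j})$. Clique $a$ then has weight $f(\xi_a)\ge0$, so this linear function is nonnegative on the polytope. Apply Lemmas 1 and 4. For the upper bound, use one nonnegative variable per clique. □

**Remark 6.** Large alphabets are essential in Lemma 3. With binary variables, squares of degree about $k/2$ already represent every nonnegative quadratic function [8]. With $k=4$ such a function could give no more than a linear bound in the next section.

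## 4. The energy-constrained quickest path problem

We first record the formulation that underlies the known algorithms.

**Lemma 7.** *The EQPP, and hence the QPP, has a linear formulation of size $O(rm)$.*

*Proof.* As in [3, 4], let $\mathcal G_j$ consist of the arcs $(u,v)$ with $c(u,v)\ge c_j$ and $\omega(u,v)\sigma/c_j\le b_u$. Every $s$–$t$ path of $\mathcal G_j$ is feasible and has capacity at least $c_j$. Every feasible path of capacity $c_j$ lies in $\mathcal G_j$.

Take multipliers $\mu_j\ge0$ with sum 1, and a nonnegative $s$–$t$ flow $x^j$ of value $\mu_j$ in each $\mathcal G_j$. Put $x=\sum_jx^j$ and $\tau=\sum_j\mu_j\sigma/c_j$. Condition (F1) is immediate, and (F2) follows from flow decomposition. □

We now encode 4-cliques as paths. Two devices are taken from Saha et al. [16]: the lexicographic ordering of pairs, and the use of cyclic shifts in place of parallel arcs.

Let $m$ be large, let $1\le r\le m$, and put $N=\lfloor\sqrt m/32\rfloor$. Choose $N_1,N_2\le N$ with $N_1N_2\le r$ and $N_1N_2=\Omega(r)$, and let $N_3=N_4=N$. Then $\Pi=\Omega(rm)$.

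The network $\mathcal H$ has ten layers between $s$ and $t$. Layers 1 and 10 are copies of $\{0,\dots,N_1-1\}$, layers 2 and 9 are copies of $\{0,\dots,N_2-1\}$, and the others are copies of $\mathbb Z_N$. Arcs go from each layer to the next, and each arc has a *level*.

- *Selector arcs* join all pairs between layers 1 and 2, and all pairs between layers 9 and 10. The arc joining $a_1$ (in layer 1 or 10) and $a_2$ (in layer 2 or 9) has level $a_1N_2+a_2$.
- *Shift arcs* have a tag $z\in\{0,\dots,N_1-1\}$ and level $zN_2$. They are the arcs $v\to v+z$ leaving layers 3 and 6, and the arcs $v+z\to v$ leaving layers 4 and 7.
- The remaining arcs have level 0. They join $s$ to all of layer 1, all of layer 10 to $t$, and all pairs between layers 2 and 3, layers 5 and 6, and layers 8 and 9.

The *canonical path* $P_a$ of a tuple $a$ visits, in the ten layers, the nodes

$$a_1,\ \ a_2,\ \ a_3,\ \ a_3+a_1,\ \ a_3,\ \ a_4,\ \ a_4+a_1,\ \ a_4,\ \ a_2,\ \ a_1.$$

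Its arcs leaving layers 1, 2, 3, 5, 6 and 8 determine the pairs $(a_1,a_2)$, $(a_2,a_3)$, $(a_1,a_3)$, $(a_3,a_4)$, $(a_1,a_4)$ and $(a_2,a_4)$, respectively. Take $f$ from Lemma 3 with $k=4$. Then for every labeling $\xi$ there is a linear function $\phi_\xi$ of $\chi^P$, with coefficients bounded by an absolute constant, such that

$$\phi_\xi(P_a)=f(\xi_a).\tag{4}$$

For any $s$–$t$ path $P$, let $L$ be its maximum level and let $j,j'$ be the levels of its two selector arcs. Let $a_1$ be its node in layer 1 and let $z_1,\dots,z_4$ be the tags of its shift arcs. Define

$$\pi_1(P)=2L-j-j',\qquad\pi_2(P)=\sum_{i=1}^4(a_1-z_i).$$

**Lemma 8.** *Every path has $\pi_1\ge0$. If $\pi_1=0$, then $\pi_2\ge0$. Both vanish exactly on the canonical paths.*

*Proof.* The first claim follows from the definition of $L$. If $\pi_1=0$, then both selector arcs correspond to the same pair $(a_1,a_2)$, and $L=a_1N_2+a_2$. Since $z_iN_2\le L$, we have $z_i\le a_1$. If also $\pi_2=0$, all four tags equal $a_1$, so each shift is undone by the next arc and the path is canonical. The converse is immediate. □

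We use two elementary observations. First, suppose that $\pi\ge0$ on a finite set and that $\psi\ge0$ wherever $\pi=0$. Then $\psi+M\pi\ge0$ on that set for all large $M$. Second, all $s$–$t$ paths of a layered network have the same number of arcs. Adding a constant to every arc coefficient therefore changes all path values by the same amount.

**Theorem 9.** *For all large $m$ and all $1\le r\le m$, there is an acyclic network with at most $\sqrt m$ nodes, $m$ arcs and $r$ capacities on which every semidefinite formulation of the QPP has size $\Omega(rm/\log^4m)$.*

*Proof.* Use $\mathcal H$ with $\sigma=1$, and give an arc of level $i$ the capacity $1/(1+i)$. Then $1/c(P)=1+L$. Choose $M_2$ large and then $M_1$ large. By Lemma 8 and (4), the function

$$\psi_\xi=\phi_\xi+M_2\pi_2+M_1\pi_1$$

is nonnegative on all paths and equals $f(\xi_a)$ on $P_a$. It is affine in $(\chi^P,1/c(P))$, and the coefficient of $1/c(P)$ is $2M_1>0$. Hence there are delays $l_\xi\ge0$ and a constant $C_\xi$ such that

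$$\psi_\xi(P)=2M_1\left(l_\xi(P)+1/c(P)\right)-C_\xi$$

for every path $P$. By (F2), the affine function $2M_1(l_\xi\cdot x+\tau)-C_\xi$ is nonnegative on $K$. By (F1), its value at $w_{P_a}$ is $f(\xi_a)$. Lemmas 1 and 4 complete the proof. □

With batteries, the network itself excludes the noncanonical paths. No large penalties are needed, and the bound survives approximation.

**Theorem 10.** *There is an absolute constant $\varepsilon_0>0$ with the following property. For all large $m$ and all $1\le r\le m$, there is an acyclic network with at most $\sqrt m$ nodes, $m$ arcs and $r$ capacities on which every $(1+\varepsilon_0)$-approximate semidefinite formulation of the EQPP has size $\Omega(rm/\log^4m)$.*

*Proof.* Keep the capacities of Theorem 9, and put $\sigma=1/(N_1N_2)$ and $b_u=1$ for all $u$. For a selector arc, let $U(e)$ be its level. For a shift arc with tag $z$, let $U(e)=zN_2+N_2-1$. Give these arcs the energy rate

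$$\omega(e)=\frac1{\sigma(1+U(e))},$$

and give all other arcs rate 0. A path is feasible exactly when $L\le U(e)$ for all its selector and shift arcs. This forces $j=j'=L$ and $z_i=\lfloor L/N_2\rfloor=a_1$. So the feasible paths are precisely the canonical ones.

As delays, take the coefficients of $\phi_\xi$ plus an absolute constant that makes them nonnegative. On each arc of level $i$ leaving layer 1, add a further $1-\sigma(1+i)\ge0$. Then

$$T_\sigma(P_a)=C+f(\xi_a)$$

for an absolute constant $C\ge1$. Let $\varepsilon_0=\varepsilon/(2C)$, with $\varepsilon$ as in (1). For a $(1+\varepsilon_0)$-approximate formulation, the objective is at least $C/(1+\varepsilon_0)\ge C-\varepsilon/2$ throughout $K$.

By Lemma 1, the matrix $(f(\xi_a)+\varepsilon/2)$ has psd rank at most $d+1$. The function $(f+\varepsilon/2)/2$ satisfies (1) with the same $D$ and with $\varepsilon/4$ in place of $\varepsilon$. Lemma 4 gives the bound. □

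**Remark 11.** The energy constraint is essential in Theorem 10. For the QPP and $0<\delta\le1$, use one flow for each threshold $\kappa_i=c_1(1+\delta)^i\le c_r$, on the arcs of capacity at least $\kappa_i$. Impose $\tau\ge\sum_i\mu_i\sigma/((1+\delta)\kappa_i)$. This is a $(1+\delta)$-approximate linear formulation of size $O(m+m\delta^{-1}\log(c_r/c_1))$. In our networks $c_r/c_1\le m$. For $r=m$, batteries therefore raise the size of an approximate model from nearly linear to nearly quadratic.

## 5. The minsum-maxmin bi-objective energy-constrained quickest path problem

The residual energy provides a second bottleneck, which allows us to encode a fifth vertex.

**Theorem 12.** *For all large $m$ and all $1\le r\le m$, there is an acyclic network with at most $\sqrt m$ nodes, $m$ arcs and $r$ capacities on which every semidefinite formulation of the msmm-EQPP has size $\Omega(m^2\min\{r,\sqrt m\}/\log^5m)$.*

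*Proof.* Take $\mathcal H$ with $N_1=\dots=N_4=N$, and put $N_5=\min\{r,N\}$. Give each arc capacity 1 and an energy rate equal to its level.

Replace each of the ten layers by three copies of $\mathbb Z_N$. The old arcs enter the first copy and leave the third. Join the first copy to the second by arcs $v\to v+z$, and the second to the third by arcs $v+z\to v$, for $0\le z<N_5$. These new arcs have *rate tag* $z$, capacity $1/(1+z)$, and level and energy rate 0. There are $30N+2$ nodes and at most $29N^2+2N$ arcs.

Set $\sigma=1$ and $b_u=N^3$ for all $u$. Every path is feasible, and $R_\sigma(P)=N^3-L/c(P)$. Define

$$\pi_0(P)=20\left(\frac1{c(P)}-1\right)-(\text{sum of the twenty rate tags of }P).$$

This quantity is nonnegative, and it vanishes exactly when all rate tags have a common value $a_5$. In that case $P$ corresponds to a path of $\mathcal H$, and $1/c(P)=1+a_5$. On these paths, any function of $a_5$ and of the node visited in one old layer is linear in $\chi^P$, because a single new arc determines both. This has two consequences.

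First, take $f$ from Lemma 3 with $k=5$. Then (4) holds for a suitable linear $\phi_\xi$, where $P_a$ now denotes the canonical path of $(a_1,\dots,a_4)$ with all rate tags equal to $a_5$.

Second, $j+j'$ is a sum of functions of single nodes, so $(1+a_5)(j+j')$ is linear in $\chi^P$ on these paths. There is therefore an affine function $\pi_1'$ of $(\chi^P,R_\sigma(P))$ such that, whenever $\pi_0(P)=0$,

$$\pi_1'(P)=2\left(N^3-R_\sigma(P)\right)-(1+a_5)(j+j')=(1+a_5)\,\pi_1(P).$$

Choose $M_2$, $M_1$ and $M_0$ large, in that order. By Lemma 8, the function

$$\phi_\xi+M_2\pi_2+M_1\pi_1'+M_0\pi_0$$

is nonnegative on all paths and equals $f(\xi_a)$ on $P_a$. Its coefficient on $1/c(P)$ is positive, and its coefficient on $R_\sigma(P)$ is negative. Up to a positive factor and an additive constant, it equals $T_\sigma-\lambda R_\sigma$ for some $l\ge0$ and $\lambda\ge0$. As in Theorem 9, Lemmas 1 and 4 show that the size is $\Omega(N^4N_5/\log^5m)$. □

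The matching upper bound combines three known tools: formulations of dynamic programs [13], the offline technique of keeping only the endpoints of arcs that can still change (see, for example, [7]), and Chazelle's hierarchical cuttings [5].

We use cuttings in the following form. There is a constant $\gamma>1$ such that, for any $q$ lines in the plane, there are nested subdivisions $\Xi_0,\Xi_1,\dots$ into possibly unbounded triangles. The subdivision $\Xi_i$ has $O(\gamma^{2i})$ triangles, and the interior of each is crossed by at most $q/\gamma^i$ lines. The sequence ends as soon as this bound is below 1.

**Theorem 13.** *On every network, the msmm-EQPP has a linear formulation of size $O(m^2\min\{r,\sqrt m\})$.*

*Proof.* Let $\Theta$ be the set of points $(\sigma/c(P),R_\sigma(P))$ of feasible paths, so that $|\Theta|\le rm$. Call the arc $(u,v)$ *present* at $(\tau,\rho)\in\Theta$ if

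$$\sigma/c(u,v)\le\tau\qquad\text{and}\qquad b_u-\omega(u,v)\tau\ge\rho.$$

Each feasible path is present at its own point. Conversely, a path present at $(\tau,\rho)$ is feasible and satisfies $\sigma/c(P)\le\tau$ and $R_\sigma(P)\ge\rho$. Using one flow per point of $\Theta$, as in Lemma 7, gives size $O(rm^2)$. It remains to achieve $O(m^{5/2})$.

Move the $2m$ bounding lines slightly outwards, so that they avoid $\Theta$ without changing which arcs are present at its points. Their hierarchical cuttings give nested partitions of $\Theta$ into *cells*. For a cell $C$, let $\mathcal G_C$ consist of the arcs present at all its points. Call an arc *undecided* in $C$ if it is present at some but not all of them. The *terminals* of $C$ are $s$, $t$ and the endpoints of its undecided arcs. A cell at depth $i$ has at most $\beta_i=2m/\gamma^i$ undecided arcs. Let $i_0$ be the first depth with $\beta_{i_0}\le\sqrt m$.

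An *item* $[C,u,v]$ stands for a $u$–$v$ walk in $\mathcal G_C$. Items for which no such walk exists are omitted, together with the rules that involve them. Items are produced by the following rules.

1. Let $C$ have depth $i_0$, and let $u$ be a terminal of $C$. Produce $[C,u,u]$ from nothing. Produce $[C,u,v']$ from $[C,u,v]$ and an arc $(v,v')$ of $\mathcal G_C$.
2. Let $C$ be a deeper cell with parent $C'$, and let $u,v,v'$ be terminals of $C'$. Produce $[C,u,v]$ from $[C',u,v]$, or from an arc $(u,v)$ of $\mathcal G_C$. Produce $[C,u,v']$ from $[C,u,v]$ and $[C,v,v']$.
3. For each point of $\Theta$ there is a *final rule*, which consumes $[C,s,t]$ for the deepest cell $C$ containing that point.

There are $O(m\cdot\sqrt m\cdot m)$ rules of the first type and at most $m^2$ of the third. At depth $i>i_0$ there are $O(\gamma^{2i}\beta_{i-1}^3)=O(m^2\beta_{i-1})$ rules of the second type. These bounds decrease geometrically, so the total is $O(m^{5/2})$.

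Introduce a nonnegative variable for each rule. Require that the production of each item equal its consumption, and that the variables of the final rules sum to 1. Let $x$ record the consumption of arcs, and let $(\tau,\rho)$ be the convex combination of the points of $\Theta$ given by the final rules.

To prove (F1), we show that every path of $\mathcal G_C$ between terminals of $C$ has a derivation that consumes exactly its arcs. At depth $i_0$ this is clear. At a greater depth, cut the path at the arcs that are undecided in the parent, and apply induction to the pieces. A deepest cell has no undecided arcs, so every feasible path can be derived at its own point. Counting the uses of each rule gives $w_P$.

To prove (F2), assign to each item the least delay of a walk that it stands for. For every rule of type 1 or 2, the value of the item produced is at most the total value of the items and arcs consumed. Multiply these inequalities by the variables and add them. The balance equations show that $l\cdot x$ is at least the weighted average of the values of the items consumed by the final rules. Hence $l\cdot x+\tau-\lambda\rho$ is at least a convex combination of values $T_\sigma(P)-\lambda R_\sigma(P)$ of feasible paths. The reverse inequality for the minimum follows from (F1). □

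## 6. Conclusions

We have shown that one copy of the network per capacity is, in the worst case and up to a factor $O(\log^4m)$, the smallest exact linear or semidefinite model of the quickest path problem. With batteries this remains true when a small constant relative error is tolerated. For weighted sums of transmission time and residual energy, the model underlying [4] is optimal up to logarithmic factors when $r\le\sqrt m$. Beyond that point the worst-case size stays at $m^{5/2}$, again up to logarithmic factors. The hard networks have at most $\sqrt m$ nodes, so padding with isolated nodes extends the lower bounds to every density.

The constants, including $\varepsilon_0$, come from the compactness argument in Lemma 3, and we have not estimated them. It remains open whether the logarithmic factors can be removed, and how large an approximation factor Theorem 10 can tolerate.
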